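# Demixing Block-Sparse Superpositions: How Incoherent Can the Blocks Be Made?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the incoherence of two orthonormal bases of $\mathbb R^p$ for signals whose $s$ nonzero coefficients lie in blocks of length $b$. This quantity depends on how the basis vectors are grouped into blocks, and we ask how small the best grouping makes it. We show that, for every pair of bases, a block costs only as much as a single basis vector. Specifically, the optimal block incoherence at sparsity $s$ equals the unstructured incoherence at sparsity $s/b$, up to an error that vanishes uniformly as $s/p\to0$ and $s/b\to\infty$. This follows from a strengthening of the Kadison–Singer paving theorem: the coordinates of any symmetric contraction can be split into $O_\delta(k)$ classes so that every *union of $k$ classes* has norm at most $\delta$ more than the worst $k\times k$ principal submatrix. As an application, suitably grouped spikes and Walsh functions can be demixed from nonlinear observations up to sparsity of order $\min(b\sqrt p,p)$, which is optimal.

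## 1 Introduction

In *demixing*, one seeks the two constituents of a vector $\beta=\Phi\theta_1+\Psi\theta_2$, where $\Phi,\Psi$ are orthonormal bases of $\mathbb R^p$. Soltani and Hegde [1] study the observation model
$$y=g(X\beta)+e,\tag{1.1}$$
with a design $X\in\mathbb R^{n\times p}$, a monotone link $g$ and noise $e$. Each component has $s$ nonzero entries, arranged in blocks of length $b$.

Two things limit the sparsity that can be handled: (i) the number of samples, and (ii) the incoherence of the bases. The effect of block structure on (i) is well understood. It lowers the sample size to $O(s+\frac sb\log\frac ps)$ [1, 2]. For (ii), however, [1] assumes incoherence over *all* $s$-sparse vectors. For spikes and sinusoids this forces $s=O(\sqrt p)$ [3], however long the blocks are.

In this paper, we ask how much block structure can relax (ii). A badly chosen grouping gives no gain. No grouping can gain more than a factor $b$ in sparsity, since any $s/b$ basis vectors lie in $s/b$ blocks. We prove that the full factor $b$ is attainable for every pair of bases, up to sparsity proportional to $p$, with constants independent of the dimension. The result applies when the grouping is a design choice, as when two users assign waveforms to messages.

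Block incoherence has been studied before. Eldar, Kuppinger and Bölcskei [4] use pairwise block coherence, which certifies at most $s=O(\sqrt{bp})$ for any pair of bases. Bajwa, Duarte and Calderbank [5] go further for randomly chosen active blocks, whereas we treat all choices of active blocks.

The case $k=1$ of our paving theorem is due to Marcus, Spielman and Srivastava [6]. Its later extensions treat several matrices [7] and summands of higher rank [8, 9]. These results bound individual classes. For a positive semidefinite contraction with diagonal entries at most $\eta$, summing the bound of [6] over $k$ classes gives $(\sqrt{k\eta}+\sqrt{k/N})^2$, where $N$ is the number of classes. This is vacuous for $k\ge1/\eta$, even if all $k\times k$ principal submatrices are small.

Our proof is self-contained but borrows several ideas. The rounding step adapts the rearrangement and minimax argument of Guo, Fang and Lu [10], in the inductive form of Karingula and Lovett [11]. Akbas and Sra [12] have already combined that argument with small-ball estimates to prove Kadison–Singer. Our determinant weight is in the spirit of [6, 12], and Lemma 3.3 refines random paving [13, 14] by a decay argument of Combes–Thomas type.

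## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $c,C$ for positive absolute constants. The columns of $\Gamma=[\Phi\ \Psi]$ are called *atoms*. We assume that $b$ divides $p$ and $s$.

**Definition 2.1.** The *unstructured incoherence* is
$$\varepsilon(j)=\max_{|I|+|J|\le j}\|\Phi_I^T\Psi_J\|.$$
A *blocking* $\mathcal B$ partitions each basis into blocks of exactly $b$ atoms. The *block incoherence* $\varepsilon_{\mathcal B}(s)$ is the same maximum over unions of blocks $I,J$ with $|I|+|J|\le s$. We set $\varepsilon_b^*(s)=\min_{\mathcal B}\varepsilon_{\mathcal B}(s)$.

The parameter in [1] allows $s$ atoms from each basis, so it lies between $\varepsilon(2s)/\sqrt2$ and $\varepsilon(2s)$.

Throughout, $H$ is a real symmetric $m\times m$ matrix with $\|H\|\le1$. Let $P_S$ be the coordinate projection onto $S\subset[m]$, and put
$$H_S=P_SHP_S,\qquad h(j)=\max_{|Q|\le j}\|H_Q\|.$$
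For $H=\Gamma^T\Gamma-I$ we have $h=\varepsilon$. A *$\rho$-random* set contains each element independently with probability $\rho$. We use Harris's inequality [15]: two nonincreasing functions of independent bits are nonnegatively correlated.

We also need an averaging bound. Suppose $Y\subset S$ is random, $\Pr(i\notin Y)\le\gamma$ for every $i\in S$, and $\|H_Y\|\le z$ almost surely. Then
$$(1-3\gamma)\|H_S\|\le z.\tag{2.1}$$
Indeed, with $R=P_S-P_Y$ we have $H_S=H_Y+RH_S+H_SR-RH_SR$. Take expectations, using $\|\mathbb ER\|\le\gamma$ and $\pm RH_SR\preceq\|H_S\|R$. Choosing $Y$ to be a uniform $k$-subset gives, for integers $j\ge k$,
$$h(j)\le h(k)+3(j-k)/j.\tag{2.2}$$

## 3 Construction and main theory

We first state the answer to our question.

**Theorem 3.1.** *Let $\Phi,\Psi$ be any orthonormal bases of $\mathbb R^p$, and let $s=kb\le p$ with $k\ge2$.*

*(a) We have $\varepsilon_b^*(s)\ge\max\{\varepsilon(k),\sqrt{s/(2p)}\}$.*

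*(b) For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$, such that $s\le c_\delta p$ implies*
$$\varepsilon_b^*(s)\le\varepsilon(k+2)+\delta\le\varepsilon(k)+6/k+\delta.$$

*(c) Without any further restriction on $s$,*
$$\varepsilon_b^*(s)\le2\,\varepsilon\Big(\frac{2s}b\log\frac{\mathrm ep}s\Big)+C\sqrt{\frac sp}.$$

Section 4 shows that the logarithm in (c) cannot be replaced by a constant. The upper bounds follow from our paving theorem, in which classes may be empty.

**Theorem 3.2.** *Let $1\le k\le N$.*

*(i) For each $\delta\in(0,1)$ there is an integer $C_\delta$, depending only on $\delta$, with the following property. If $N\ge C_\delta k$, then $[m]$ has a partition into $N$ classes such that every union $S$ of $k$ classes satisfies*
$$\|H_S\|\le h(k)+\delta.$$

*(ii) For every $N\ge k$, there is a partition into $N$ classes such that every such union satisfies*
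$$\|H_S\|\le2h\big(k\log(\mathrm eN/k)\big)+C\sqrt{k/N}.$$

Every partition has a union of $k$ classes with norm at least $h(k)$, so the main term in (i) is exact.

*Proof of Theorem 3.1.* (a) Any $k$ atoms lie in at most $k$ blocks. Also, an atom of $\Phi$ has energy at least $(k-1)b/p\ge s/(2p)$ on its $k-1$ heaviest blocks of $\Psi$.

For (b) and (c) we apply Theorem 3.2 to $H=\Gamma^T\Gamma-I$. It remains to turn the classes into blocks of equal size.

(b) Put $k_0=\lceil\delta k/12\rceil$, $k'=k+2k_0\le3k$ and $N=3kC_{\delta/2}$. Apply (i) with $k'$ and $\delta/2$. In each basis, reserve the $k_0$ classes that contain the most atoms of that basis. They hold at least $k_0p/N$ atoms, which is at least $Nb$ when $c_\delta$ is small enough.

Cut every other class into blocks, completing its last block from the reserve. Cut the unused reserve arbitrarily. Any $k$ blocks now meet at most $k'$ classes. Hence, by (2.2),
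$$\varepsilon_{\mathcal B}(s)\le h(k')+\delta/2\le h(k+2)+\delta.$$
The second inequality in (b) is again (2.2).

(c) Let $N=p/b$. The claim is trivial if $2k>N$. Otherwise apply (ii) with $2k$ in place of $k$. In each basis the $N$ classes have average size $b$. Form a block from all of a smallest class, completed from a largest one, and delete the smallest class. The average size is still $b$, so we can repeat. Each resulting block meets at most two classes, and (c) follows. ∎

At a high level, the partition in Theorem 3.2 is built as follows. Each coordinate receives a random list of about $r$ colors. We condition on the event that, for every set of $k$ colors, the coordinates listing one of them give a small submatrix. This event may be exponentially unlikely. We show that the conditioning can nevertheless be arranged to shorten each list only slightly in expectation. We then select one color per coordinate.

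The first lemma counts the outlying eigenvalues of a random submatrix.

**Lemma 3.3.** *Let $S$ be $\rho$-random with $0<\rho<1$, let $j\ge1$ be an integer, and let $L\ge1$. The expected number of eigenvalues of $H_S$ with modulus above $z=h(j)+(L+3)\sqrt\rho$ is at most $\rho mL^{-2j}$.*

*Proof.* Let $\xi_i=1_{\{i\in S\}}$. The functions
$$\chi_Q=\prod_{i\in Q}\frac{\xi_i-\rho}{\sqrt{\rho(1-\rho)}},\qquad Q\subset[m],$$
are orthonormal. Let $\mathcal K$ be the space of $\mathbb R^m$-valued functions $f(S)$ that are supported on $S$, with inner product $\mathbb E\langle f,f'\rangle$. It has the orthonormal basis
$$u_{i,Q}=\rho^{-1/2}\xi_i\,\chi_{Q\setminus i}\,\mathbf e_i=\big(\sqrt{1-\rho}\,\chi_Q+\sqrt\rho\,\chi_{Q\setminus i}\big)\mathbf e_i,\qquad i\in Q.$$
Call $|Q|$ the *level* of $u_{i,Q}$. Define isometries by $V_0u_{i,Q}=\chi_Q\mathbf e_i$ and $V_1u_{i,Q}=\chi_{Q\setminus i}\mathbf e_i$. The operator $(\mathbf Hf)(S)=H_Sf(S)$ on $\mathcal K$ is then
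$$\mathbf H=(1-\rho)V_0^*HV_0+\rho V_1^*HV_1+\sqrt{\rho(1-\rho)}\,(V_0^*HV_1+V_1^*HV_0).$$
Here $V_0^*HV_0=\bigoplus_QH_Q$. The second term preserves the level, $V_0^*HV_1$ lowers it by one, and its adjoint raises it by one.

Let $E_t$ project onto the levels at most $t$. For $t\le j$ we obtain $\|E_t\mathbf HE_t\|\le h(j)+3\sqrt\rho$. Moreover, $E_t\mathbf H(I-E_t)=E_t\mathbf H(E_{t+1}-E_t)$ has norm at most $\sqrt\rho$.

Let $\Pi$ be the spectral projection of $\mathbf H$ for the eigenvalues with modulus above $z$. Then
$$z\|E_t\Pi\|\le\|E_t\mathbf H\Pi\|\le(h(j)+3\sqrt\rho)\|E_t\Pi\|+\sqrt\rho\,\|E_{t+1}\Pi\|.$$
Thus $\|E_t\Pi\|\le\|E_{t+1}\Pi\|/L$ for $t\le j$, and so $\|E_1\Pi\|\le L^{-j}$.

For each $S$, the operator $\Pi$ acts as the corresponding spectral projection of $H_S$. The expected count is therefore $\rho\sum_i\|\Pi u_{i,\{i\}}\|^2\le\rho mL^{-2j}$. ∎

The next lemma shows that suppressing $d$ directions costs a probability exponential in $d$ only.

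**Lemma 3.4.** *Let $0\preceq B\preceq I$ have rank $d$, let $S$ be $\alpha$-random, and let $0<t<1/\alpha$. Then*
$$\Pr(\|B_S\|<1/t)\ge(1-\alpha t)^d.$$

*Proof.* Assume $d\ge1$. Write $B$ as the Gram matrix of vectors $v_i\in\mathbb R^d$, so that $\sum_iv_iv_i^T\preceq I$. Put $M=\sum_{i\in S}v_iv_i^T$, which has norm $\|B_S\|$. Define
$$Z(t)=\mathbb E\big[\det(I-tM)\,1_{\{t\|M\|<1\}}\big],\qquad J=\operatorname{adj}(I-tM)\,1_{\{t\|M\|<1\}}\succeq0.$$
The function $Z$ is continuous and piecewise polynomial, with $Z(0)=1$.

A determinant is affine under rank-one updates, so $v_i^T\operatorname{adj}(I-tM)v_i$ does not depend on $\xi_i$. Hence $v_i^TJv_i$ is nonincreasing in $\xi_i$. Outside finitely many values of $t$,
$$-Z'=\sum_i\mathbb E[\xi_iv_i^TJv_i]\le\alpha\sum_i\mathbb E[v_i^TJv_i]\le\alpha\,\mathbb E\operatorname{tr}J=\alpha(dZ-tZ').$$
So $Z(t)(1-\alpha t)^{-d}$ is nondecreasing. The probability in question is at least $Z(t)$. ∎

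Together, the two lemmas give a small-ball estimate.

**Lemma 3.5.** *For $S,\rho,j,L$ as in Lemma 3.3,*
$$\Pr\big(\|H_S\|\le h(j)+80L\sqrt\rho\big)\ge\exp(-2mL^{-2j-2}).$$

*Proof.* By Harris's inequality, applied to the events for $H$ and $-H$, it suffices to show
$$\Pr\big(\lambda_{\max}(H_S)\le h(j)+80L\sqrt\rho\big)\ge\exp(-mL^{-2j-2}).\tag{3.1}$$
This is trivial if $80L\sqrt\rho\ge1$. Otherwise we deduce it from the case $(64\rho,2L)$. That substitution multiplies $L\sqrt\rho$ by $16$, so the induction terminates.

Let $T$ be $64\rho$-random, and let $S$ be a $\frac1{64}$-random subset of $T$. By induction, the decreasing event
$$\mathcal E=\{\lambda_{\max}(H_T)\le h(j)+1280L\sqrt\rho\}$$
has probability at least $\exp(-mL^{-2j-2}/16)$.

Put $z=h(j)+40L\sqrt\rho$. Let $B$ be the positive part of $H_T-zI$, and let $d$ be its rank. By Cauchy interlacing, $d$ is nondecreasing in $T$. Harris's inequality and Lemma 3.3 give
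$$\mathbb E[d\mid\mathcal E]\le\mathbb Ed\le64\rho m(2L)^{-2j}\le mL^{-2j-2}/400.$$

Fix $T\in\mathcal E$, so that $\|B\|\le1280L\sqrt\rho$. By Lemma 3.4 with $\alpha=1/64$ and $t=32$, we have $\|B_S\|\le40L\sqrt\rho$ with probability at least $2^{-d}$. Since $H_T\preceq zI+B$, this implies the event in (3.1). By Jensen's inequality, that event has probability at least $\Pr(\mathcal E)\,2^{-\mathbb E[d\mid\mathcal E]}$, which proves (3.1). ∎

We now turn to rounding. Let $\nu$ be the law of an $(r/N)$-random subset of $[N]$, where $0<r<N$. A *list configuration* is a tuple $x=(x_1,\dots,x_m)$ of subsets of $[N]$. Configurations are ordered by inclusion.

**Lemma 3.6.** *Let $F$ be a nonincreasing probability density with respect to $\nu^m$, and define the deficits $\Delta_i=r-\mathbb E_F|x_i|$. There are colors $c_1,\dots,c_m\in[N]$ and a random configuration $\mathbf x$ with $F(\mathbf x)>0$ almost surely, such that*
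$$\Pr(c_i\notin\mathbf x_i)\le\Delta_i+1/r\quad\text{for every }i.$$

*Proof.* We induct on $m$ with a stronger statement. The density $F(x,\zeta)$ may also be a step function of an auxiliary variable $\zeta\in(0,1)^q$, which carries Lebesgue measure. We require a random pair $(\mathbf x,\boldsymbol\zeta)$ in $\{F>0\}$ in which $\boldsymbol\zeta$ has the same law as under $F$. For $m=0$, sample from $F$.

For the inductive step, write $x=(x',x_m)$. For fixed $(x',\zeta)$, put $f=F(x',\cdot,\zeta)$. Define $F^*(x',\zeta,\sigma)$, for $\sigma\in(0,1)$, as the decreasing rearrangement of $f$ with respect to $\nu$.

Rearrangement preserves integrals and pointwise order. So $F^*$ is a density that is nonincreasing in $x'$ and has the same $(x',\zeta)$-marginal as $F$. Induction, with auxiliary variable $(\zeta,\sigma)$, supplies $c_1,\dots,c_{m-1}$ and a triple $(\mathbf x',\boldsymbol\zeta,\boldsymbol\sigma)$.

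Call a color *available* at $(x',\zeta)$ if it belongs to some list on which $f>0$. If $a$ colors are unavailable and $F^*(x',\zeta,\sigma)>0$, then $\sigma\le\nu(f>0)\le\exp(-ra/N)$. Therefore
$$a/N\le\kappa(\sigma):=\min\{1,\ r^{-1}\log(1/\sigma)\}.$$

To bound $\mathbb E\kappa(\boldsymbol\sigma)$, let $\bar f=\mathbb E_\nu f$, and let $\mathbb E_c$ average over the bit $1_{\{c\in x_m\}}$. Telescoping over these bits and using the monotonicity of $f$,
$$\mathbb E_\nu(f-\bar f)_+\le\frac12\sum_c\mathbb E_\nu|f-\mathbb E_cf|=\sum_c\mathbb E_\nu\big[(\tfrac rN-1_{\{c\in x_m\}})f\big]=\mathbb E_\nu[(r-|x_m|)f].$$
Since $0\le\kappa\le1$ and $\int_0^1\kappa\le1/r$, it follows that
$$\int_0^1F^*\kappa\,d\sigma\le\bar f/r+\mathbb E_\nu[(r-|x_m|)f].$$
Integrate over $(x',\zeta)$. As $\boldsymbol\sigma$ has the same law as under $F^*$, we get $\mathbb E\kappa(\boldsymbol\sigma)\le1/r+\Delta_m$.

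Thus some fixed color $c_m$ is unavailable at $(\mathbf x',\boldsymbol\zeta)$ with probability at most $1/r+\Delta_m$. Choose $\mathbf x_m$ with $F(\mathbf x',\mathbf x_m,\boldsymbol\zeta)>0$, containing $c_m$ whenever possible. ∎

*Proof of Theorem 3.2.* Fix integers $r\ge24$ and $j\ge1$, and a number $\tau\in(0,1]$ with $\tau^2\ge2rk/N$. Set
$$K=\frac{4r^4k}{\tau^2},\qquad L=\left[4r^3K^{r^2}\binom Nk\right]^{1/(2j+2)},\qquad z=h(j)+80L\sqrt{rk/N}.$$
We construct a partition in which every union $S$ of $k$ classes satisfies
$$(1-12/r)\|H_S\|\le z+4\tau.\tag{3.2}$$

For $A\subset[N]$, let $S_A(x)=\{i:x_i\cap A\ne\emptyset\}$. Call $x$ *good* if $\|H_{S_A(x)}\|\le z+4\tau$ whenever $|A|=k$. The first three steps prove the following claim.

> For every probability vector $w$ on $[m]$, there is a nonempty decreasing set $G$ of good configurations such that the deficits of $\nu^m(\cdot\mid G)$ satisfy $\sum_iw_i\Delta_i\le3/r$.

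*Step 1: separating the weights.* Discard the indices with $w_i=0$. Sort the others by the value of $\lfloor\log_K(1/w_i)\rfloor$, and discard one residue class modulo $r^2$ whose total weight is at most $r^{-2}$.

The remaining runs of consecutive values form nonempty groups $W_1,W_2,\dots$, in order of decreasing weight. Weights within a group differ by a factor at most $K^{r^2}$. Weights in different groups differ by a factor at least $K$.

Let $\omega_a$ be the largest weight in $W_a$. Let $\Pi_a$ be the orthogonal projection onto
$$\operatorname{span}\{P_{W_a}H\mathbf e_i:\ i\in W_1\cup\dots\cup W_{a-1}\},$$
and let $d_a$ be its rank. Since $d_a\le|W_1|+\dots+|W_{a-1}|$,
$$\sum_a\omega_a|W_a|\le K^{r^2},\qquad\sum_a\omega_ad_a\le\sum_iw_i\sum_{t\ge1}K^{-t}\le\frac2K.\tag{3.3}$$

*Step 2: the event.* Let $G_a$ be the event that
$$\|H_{S_A\cap W_a}\|\le z\ \text{ for all }|A|=k,\qquad\|\Pi_aP_{S_{\{c\}}}\|^2\le\tau^2/k\ \text{ for all }c\in[N].$$
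It is decreasing and depends only on the lists in $W_a$. Let $G$ be the event that every $G_a$ holds and all discarded indices have empty lists.

We check that every configuration in $G$ is good. Put $W=\bigcup_aW_a$, $\Pi=\sum_a\Pi_a$ and $H'=H_W-\sum_aH_{W_a}$. Then $\|H'\|\le2$. The definition of $\Pi_a$ and the symmetry of $H$ give $(I-\Pi)H'(I-\Pi)=0$, so $H'=\Pi H'+(I-\Pi)H'\Pi$. Also,
$$\|\Pi P_{S_A}\|^2=\|\Pi P_{S_A}\Pi\|\le\sum_{c\in A}\|\Pi P_{S_{\{c\}}}\Pi\|\le\tau^2.$$
Hence $\|H'_{S_A}\|\le4\tau$. The rest of $H_{S_A}$ is block diagonal with norm at most $z$, as required.

*Step 3: the deficits.* Apply Lemma 3.5 to each constraint of the first kind. Apply Lemma 3.4 to each constraint of the second kind, with $\alpha=r/N$ and $t=k/\tau^2$, so that $\alpha t\le1/2$. Harris's inequality gives
$$\log\frac1{\Pr(G_a)}\le2\binom Nk|W_a|L^{-2j-2}+\frac{2rkd_a}{\tau^2}.$$
By (3.3) and the choice of $K$ and $L$,
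$$\sum_a\omega_a\log\frac1{\Pr(G_a)}\le\frac1{2r^3}+\frac1{r^3}.$$

For $i\in W_a$, put $\lambda_i=w_i/(r^2\omega_a)\le r^{-2}$, and let $Y_a=\sum_{i\in W_a}\lambda_i(r-|x_i|)$. For $\lambda\ge0$ we have
$$\log\mathbb E_\nu\,\mathrm e^{\lambda(r-|x_i|)}\le r(\lambda+\mathrm e^{-\lambda}-1)\le r\lambda^2/2.$$
The groups are independent, so Jensen's inequality yields
$$\sum_{i\in W_a}\lambda_i\Delta_i=\mathbb E[Y_a\mid G_a]\le\log\frac{\mathbb E\,\mathrm e^{Y_a}}{\Pr(G_a)}\le\frac1{2r}\sum_{i\in W_a}\lambda_i+\log\frac1{\Pr(G_a)}.$$
Multiplying by $r^2\omega_a$ and summing over $a$ gives $\sum_{i\in W}w_i\Delta_i\le2/r$. The discarded indices have deficit $r$ and contribute at most $1/r$. This proves the claim.

*Step 4: rounding.* There are finitely many decreasing sets. By the minimax theorem, some mixture of the measures $\nu^m(\cdot\mid G)$ has $\Delta_i\le3/r$ for *every* $i$. Its density is nonincreasing and supported on good configurations.

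Lemma 3.6 now gives colors $c_i$ and a random good configuration $\mathbf x$ with $\Pr(c_i\notin\mathbf x_i)\le4/r$. Partition $[m]$ by color. For $S=\{i:c_i\in A\}$ with $|A|=k$, the random set $Y=\{i\in S:c_i\in\mathbf x_i\}$ lies in $S_A(\mathbf x)$. So (2.1) gives (3.2).

*Step 5: parameters.* For (i), take $r=\lceil48/\delta\rceil$, $\tau=\delta/16$, $\gamma=\delta/12$ and $j=\lfloor(1+\gamma)k\rfloor$. By (2.2), $h(j)\le h(k)+\delta/4$. Since $j+1>(1+\gamma)k$, $\binom Nk\le(\mathrm eN/k)^k$ and $k^{1/k}\le2$, we have
$$L\le C'_\delta\,(N/k)^{1/(2+2\gamma)}.$$
The exponent is below $1/2$. So once $N/k$ exceeds a constant depending only on $\delta$, both $80L\sqrt{rk/N}\le\delta/4$ and $\tau^2\ge2rk/N$ hold. Then (3.2) and $\|H_S\|\le1$ give (i).

For (ii), we may assume $N\ge48k$, as the bound is otherwise trivial. Take $r=24$, $\tau^2=48k/N$ and $j=\lfloor k\log(\mathrm eN/k)\rfloor$. Then $K=2r^3N$, and $j+1$ exceeds both $\log\binom Nk$ and $\log N$. Hence $L$ is bounded by an absolute constant, and (3.2) gives (ii). ∎

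Finally, we give the consequence for demixing. Incoherence is needed only at sparsity $O(s/b)$, and the sample size is the usual one.

**Theorem 3.7.** *Suppose $s\le cp$ and $\varepsilon(8s/b)\le1/8$. There is a blocking, independent of $X$ and $g$, with the following property. Let $X$ have independent standard Gaussian entries, let $n\ge C(s+\frac sb\log\frac ps)$, and let $g'\ge l>0$. Put $D=X\Gamma/\sqrt n$ and $t^0=0$, and run*
$$t^{q+1}=\mathcal P\Big(t^q+D^T\big(g^{-1}(y)/\sqrt n-Dt^q\big)\Big),$$
*where $\mathcal P$ keeps the $s/b$ blocks of largest norm in each component. With probability at least $1-2\mathrm e^{-cn}$, for all $\theta=[\theta_1;\theta_2]$ with at most $s/b$ active blocks per component, and for all $e$,*
$$\|t^q-\theta\|\le2^{-q}\|\theta\|+\frac{5\|e\|}{l\sqrt n}.$$

*Proof.* Theorem 3.1(b), at sparsity $6s$ and with $\delta=1/16$, gives a blocking with $\varepsilon_{\mathcal B}(6s)\le3/16$.

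The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt n$, with probability at least $1-2\mathrm e^{-u^2/2}$ [16]. A union bound over the $\binom{2p/b}{6s/b}$ unions $J$ of $6s/b$ blocks shows that $X/\sqrt n$ preserves squared norms on every $\operatorname{range}(\Gamma_J)$ up to a factor $1\pm\frac1{20}$. Thus $\|D_J^TD_J-I\|\le1/4$ for all such $J$.

The rest is the standard thresholding argument [1, 2]. We have $g^{-1}(y)/\sqrt n=D\theta+e'$ with $\|e'\|\le\|e\|/(l\sqrt n)$. Let $v$ be the argument of $\mathcal P$, and let $J$ contain the supports of $t^q$, $t^{q+1}$ and $\theta$. Since $t^{q+1}$ is at least as close to $v_J$ as $\theta$ is,
$$\|t^{q+1}-\theta\|\le2\|v_J-\theta\|\le\tfrac12\|t^q-\theta\|+\sqrt5\,\|e'\|.$$
Iterating gives the result. ∎

This iteration is STRUCT-DHT [1], run with unit step size on the linearized observations. For $b\ge\log(p/s)$ it uses $n=O(s)$ samples.

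## 4 Worked examples

**Spikes and Walsh functions.** Let $p$ be a power of $4$, let $\Phi=I$, and let $\Psi$ be the Walsh basis. The Frobenius bound gives $\varepsilon(j)\le j/(2\sqrt p)$, so Theorem 3.7 applies whenever
$$s\le\min\{b\sqrt p/32,\ cp\}.$$
This improves on the $O(\sqrt p)$ range of unstructured incoherence and the $O(\sqrt{bp})$ range of block coherence.

The order is optimal. The indicator of a subgroup of size $\sqrt p$ is a combination of $\sqrt p$ spikes, and also of $\sqrt p$ Walsh functions. Hence no blocking is identifiable once $s\ge b\sqrt p$. For $b\le\sqrt p$, a blocking that keeps these atoms together fails already at $s=\sqrt p$.

**The logarithm in Theorem 3.1(c) cannot be dropped.** Let $b\ge2$ be a power of two and $p=b^{2b+2}$. Write $\mathbb R^p=\mathbb R^{b^2}\otimes\mathbb R^{b^{2b}}$, and index the Walsh basis of the second factor as $\{w_a\}$ with $a\in[b^2]^b$.

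For each $a$, split $[b^2]$ into $b$ sets of size $b$, one of which contains all entries of $a$. Placing a Walsh basis on each set gives an orthonormal basis $O_a$ of $\mathbb R^{b^2}$. Take $\Phi=I$ and $\Psi=\{o\otimes w_a:\ a\in[b^2]^b,\ o\in O_a\}$.

Every nonzero entry of $\Psi$ has modulus $\sqrt{b/p}$, so $\varepsilon(j)\le\frac j2\sqrt{b/p}$. However, any $b$ spikes lie in the support of a single atom of $\Psi$, so $\varepsilon_b^*(2b)\ge b/\sqrt p$. At $s=2b$ and for any fixed $C$, this exceeds $\varepsilon(Cs/b)+\sqrt{s/p}$ by a factor of order at least
$$\sqrt b\asymp\sqrt{\frac{\log(p/s)}{\log\log(p/s)}}.$$
We do not know the exact logarithmic loss.

**Random blockings.** Our proof of Theorem 3.1 shows existence only. When there are many active blocks, a bound like (c) can be achieved by a uniformly random blocking.

Let $s<p$ and $j=\lceil k\log(2\mathrm ep/s)+\log(8p)\rceil$. Any fixed $k$ blocks lie in two independent uniform $s$-sets, one in each basis. An $(s/p)$-random set has at least $s$ atoms in both bases with probability at least $1/4$, because an integer mean of a binomial law is a median. By monotonicity, Lemma 3.3 with $L=\mathrm e$, and a union bound,
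$$\Pr\Big(\varepsilon_{\mathcal B}(s)>\varepsilon(j)+6\sqrt{s/p}\Big)\le8s\binom{2p/b}k\mathrm e^{-2j}\le\mathrm e^{-j}.$$

Random blockings cannot give the dimension-free statement. Take $\Phi=I$, let $\Psi$ be a direct sum of copies of one large, fixed Walsh matrix, and let $p\to\infty$ with $k$ and $p/b$ fixed. With probability tending to one, all spikes of some copy fall in a single block. Then $\varepsilon_{\mathcal B}(s)=1$, although $\varepsilon(k+2)$ is small. Finding the blockings of Theorem 3.1 efficiently in all regimes remains open.

## References

[1] M. Soltani and C. Hegde. Iterative thresholding for demixing structured superpositions in high dimensions. arXiv:1701.06597.

[2] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Trans. Inform. Theory*, 2010.

[3] D. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Trans. Inform. Theory*, 2001.

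[4] Y. Eldar, P. Kuppinger, and H. Bölcskei. Compressed sensing of block-sparse signals: uncertainty relations and efficient recovery. arXiv:0906.3173.

[5] W. Bajwa, M. Duarte, and R. Calderbank. Conditioning of random block subdictionaries with applications to block-sparse recovery and regression. arXiv:1309.5310.

[6] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 2015.

[7] M. Ravichandran and N. Srivastava. Asymptotically optimal multi-paving. *Int. Math. Res. Not.*, 2021.

[8] T. Kathuria. A walk from free probability to matrix discrepancy III: higher rank Kadison–Singer and spectrally thin trees. arXiv:2609.21279.

[9] N. Bansal. A simple walk for algorithmic Kadison–Singer. arXiv:2612.50729.

[10] S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189.

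[11] S. R. Karingula and S. Lovett. An elementary proof of the Komlós conjecture. arXiv:2609.20979.

[12] E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785.

[13] J. Bourgain and L. Tzafriri. On a problem of Kadison and Singer. *J. Reine Angew. Math.*, 1991.

[14] J. Tropp. The random paving property for uniformly bounded matrices. *Studia Math.*, 2008.

[15] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[16] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices, Corollary 5.35. arXiv:1011.3027.
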